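\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\title{Optimal Size of Dropout Neural Networks:\\
Retention, Depth and Confidence in Sobolev Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that each edge of a ReLU network survives independently with
probability $p$. We study the size needed to approximate the unit ball of
$W^{n,\infty}([0,1]^d)$ to uniform error $\eps$ with probability $1-\delta$.
Yao found the exponent of $\eps$ at fixed $p$ and at most logarithmic depth,
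with powers $p^{-9}$ and $p^{-1}$ in the upper and lower bounds. We show that,
for small $\eps,\delta$ and every depth budget $L$ between a constant and
$1/\eps$, the size has the exact order
\[
 \frac{\eps^{-d/n}}{pL\log(1/\eps)}+\frac{1-p}{p^2\eps^2}\log\frac1\delta,
\]
with constants depending only on $n,d$. This determines the dependence on
retention, the logarithmic factors, and the cost of confidence in every
dimension. At larger depths a third term $p^{-3/2}\eps^{-d/(2n)}$ appears,
because long paths do not survive deletion. With this term, our bounds agree
for all sufficiently large depth budgets up to an arbitrarily small power of
$1/\eps$.
\end{abstract}
\noindent\textbf{Keywords:} dropout neural networks; Sobolev spaces;
retention probability; bit extraction; fault tolerance.

\section{Introduction}

A network that is evaluated after random deletion of its edges has two tasks.
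It must hold a description of the target, and it must deliver that description
through whichever edges remain. We ask how the size required for both tasks
depends on the accuracy $\eps$, the failure probability $\delta$, the retention
probability $p$, and the depth $L$.

We work in the setting of Yao \cite{yao}. The target $f$ has $n$ bounded
derivatives on $[0,1]^d$. The weights are fixed first, the masks $R$ are drawn
once, and the resulting function must satisfy
\[
 \PP\{\|F_R-f\|_\infty\leq\eps\}\geq1-\delta .
\]
Yao constructs constant-depth networks of size
$p^{-9}\eps^{-\max\{d/n,2\}}\log(1/\delta)$, up to powers of $\log(1/\eps)$,
and proves that the exponent of $\eps$ is optimal at logarithmic depth. The
lower bounds there are proportional to $p^{-1}$ for small $p$. Among the
questions left open are the true dependence on $p$, the logarithmic factors,
the cost of confidence when $d>2n$, and the rate at larger depth.

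We answer the first three up to constant factors, and the fourth at the level
of exponents. No single power of $p$ is correct. The size is a sum of three
terms, in which $1/p$ has the exponents $1$, $3/2$ and $2$. Both sides of Yao's
theorem have to be improved to reach this conclusion. The confidence factor
$\log(1/\delta)$ multiplies only the last term, and never the spatial
complexity $\eps^{-d/n}$.

Sections~\ref{sec:related} and~\ref{sec:mech} review earlier work and explain
the three terms. The results are stated in Section~\ref{sec:main}.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:basic} builds
the basic modules, and Section~\ref{sec:upper} assembles them into the upper
bound.

\section{Related Work}\label{sec:related}

Universal approximation by randomly masked networks is due to Manita et al.\
\cite{manita}. The closest work is \cite{yao}, whose Theorem~4.3 contains the
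best bounds we know for the present problem. We use three things from it: an
inequality for Bernoulli sums, a form of the VC bound of \cite{bhlm}, and the
replacement of a connection by parallel two-edge paths.

For deterministic networks, bit extraction \cite{bmm,bhlm} allows one weight to
carry many bits. It underlies the optimal rates of deep approximation
\cite{yar18,syz,siegel}. Our dictionary of Taylor remainders follows the
caching idea of Yarotsky \cite{yar17}, and our vote over shifted grids is a
variant of the median device of Lu et al.\ \cite{lu}.

Computation with unreliable components goes back to von Neumann \cite{vn}, and
Zlokapa et al.\ \cite{zlokapa} adapt repetition codes to failing synapses. Our
Theorem~\ref{thm:table} is an analogue of Lupanov's synthesis of arbitrary
Boolean functions \cite{lupanov} and of its fault-tolerant versions
\cite{uhlig,pippenger}. Decoding a product of Reed--Solomon codes line by line
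with faulty processors is an idea of Spielman \cite{spielman}. We also use the
depth-robust graphs of Erd\H os, Graham and Szemer\'edi \cite{egs}, in the form
given in \cite{abp}. Lemma~\ref{lem:paths} is a first-moment estimate of the
kind familiar for random acyclic graphs \cite{newman}.

Our contribution consists of the two retention-dependent lower bounds, a memory
that costs $O(1/p)$ per stored integer, and a way of reading this memory that
loses only a constant factor in its capacity.

\section{Theoretical Contributions and Underlying Mechanisms}\label{sec:mech}

This section is informal. Think of $p$ as small, and of the target as a table
of $M=\eps^{-d/n}$ bits.

\subsection{Three costs of deletion}

Only about $pS$ edges of a network of size $S$ survive. At depth $L$, each can
carry about $L\log(1/\eps)$ bits. This gives the storage cost
$M/(pL\log(1/\eps))$.

To pass a value from one given unit to another, about $p^{-2}$ two-edge paths
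are needed for one to survive. The output must average
$\eps^{-2}\log(1/\delta)$ surviving contributions, which gives the output cost.
For a similar reason the surviving depth is only about $p^2S$, whatever the
nominal depth. Capacity then requires $(pS)(p^2S)\gtrsim M$ up to a logarithm,
and this produces the exponent $3/2$.

\subsection{Why storage is cheaper than transmission}

Giving each stored weight its own two-edge paths would cost $p^{-2}$ per
weight. However, only one row of a table is active at a time, so all rows can
share the middle units of these paths. This lowers the cost to $p^{-1}$. The
weight arrives multiplied by the number of surviving paths. A large offset
reveals whether that number is one, so the memory behaves as an erasure
channel.

\subsection{Why confidence does not multiply storage}

Erasures can be corrected by a code of constant rate. Higher confidence then
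requires a longer code and a larger decoder, but no more storage. Digits are
extracted sequentially, and repeating this step would cost $L\log(1/\delta)$.
We avoid the product by checking each partial result against the stored integer
and routing around failed steps.

\section{Preliminaries and Main Results}\label{sec:main}

Write $\sigma(t)=\max\{t,0\}$. The following definitions are those of
\cite{yao}.

\begin{definition}[Dropout network]
A dropout network is a finite acyclic graph, with at most one edge between two
units, in which a hidden unit computes
$z_v=\sigma(b_v+\sum_{u\to v}w_{uv}R_{uv}z_u)$. The output unit omits $\sigma$.
The masks $R_{uv}$ are independent Bernoulli$(p)$ variables, one for every
edge. Skip connections and arbitrary real weights are allowed. The size is one
plus the number of edges and non-input units, and the depth is the number of
computational layers.
\end{definition}

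\begin{definition}[Size budget]
Let $\F_{n,d}$ consist of the functions on $[0,1]^d$ with
$\|D^\alpha f\|_{L^\infty}\leq1$ for $|\alpha|\leq n$. Then
$S_*=S_*(\eps,\delta;p,L)$ is the least $S$ such that each $f\in\F_{n,d}$ has a
dropout network of size at most $S$ and depth at most $L$ with
$\PP\{\|F_R-f\|_\infty\leq\eps\}\geq1-\delta$. We allow $L=\infty$.
\end{definition}

Throughout,
\[
 M=\eps^{-d/n},\qquad \ell=\log(2/\eps),\qquad \lambda=\log(1/\delta),\qquad
 \gamma_p=\min\{1/2,1-p\}.
\]
No implied constant depends on $p,\eps,\delta$ or $L$.

\begin{theorem}[Three-term size bounds]\label{thm:main}
Let $n,d\geq1$ and $0<\eta<1$. There are $C,L_0$, depending only on $n,d,\eta$,
such that for $0<p\leq1$, $0<\eps,\delta\leq1/2$ and $L_0\leq L\leq\infty$,
\begin{equation}\label{eq:upper}
 S_*\leq C\left(\frac{M}{pL\ell}+\eps^{-\eta}\frac{\sqrt M}{p^{3/2}}
 +\frac{(1-p+\eps^{1-\eta})\lambda}{p^2\eps^2}\right).
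\end{equation}
If $L=\infty$ and $\delta\geq\eps$, the factor $\eps^{-\eta}$ in the middle
term can be replaced by $\ell^4$.

Conversely, there are $c_{n,d}>0$ and $0<\eps_{n,d}\leq2^{-18}$ such that for
$0<p<1$, $0<\delta\leq\gamma_p/2$,
$0<\eps\leq\min\{\eps_{n,d},(1-p)/(512p)\}$ and $1\leq L\leq\infty$,
\begin{equation}\label{eq:lower}
 S_*\geq c_{n,d}\left(\frac{M}{pL\ell}+\ell^{-1/2}\frac{\sqrt M}{p^{3/2}}
 +\frac{(1-p)\lambda}{p^2\eps^2}\right).
\end{equation}
\end{theorem}

\begin{corollary}[Exact order]\label{cor:exact}
There is a constant $L_{n,d}$ such that, uniformly for $0<p<1$,
$\delta\leq\gamma_p/2$, $\eps\leq\min\{\eps_{n,d},(1-p)^2\}$ and
$L_{n,d}\leq L\leq1/\eps$,
\[
 S_*(\eps,\delta;p,L)\asymp_{n,d}
 \frac{\eps^{-d/n}}{pL\log(1/\eps)}+\frac{1-p}{p^2\eps^2}\log\frac1\delta .
\]
If $d<4n$ and $p\leq1/2$, this holds for all $L_{n,d}\leq L\leq\infty$.
\end{corollary}
\begin{proof}
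Since $\eps\leq(1-p)\sqrt\eps\leq(1-p)/512$, the lower bound applies. Take
$\eta\leq1/8$, so that $\eps^{1-\eta}\leq1-p$. The product of the first and
third terms of \eqref{eq:lower} is at least $Mp^{-3}\eps^{-1/2}/\ell$. Their
sum therefore dominates the middle term of \eqref{eq:upper}. For the last
assertion take also $\eta\leq2-d/(2n)$. The third term alone then dominates the
middle one.
\end{proof}

At fixed $p,\delta$ and depth, the order is thus $\eps^{-2}$ for $d\leq2n$ and
$\eps^{-d/n}/\ell$ for $d>2n$. The upper bounds of \cite{yao} exceed these by a
factor $\ell^3$ or $\ell^4$. The next statement follows directly from the case
$L=\infty$ of the theorem.

\begin{corollary}[Unrestricted depth]
For $p\leq1/2$, $\eps\leq\min\{\delta,\eps_{n,d}\}$ and $\delta\leq1/4$,
\[
 S_*(\eps,\delta;p,\infty)=\widetilde\Theta_{n,d}
 \bigl(p^{-3/2}\eps^{-d/(2n)}+p^{-2}\eps^{-2}\bigr),
\]
where only powers of $\ell$ are hidden.
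\end{corollary}

\section{Lower Bounds for Random Approximation}\label{sec:lower}

Throughout this section the parameters satisfy the hypotheses of
\eqref{eq:lower}.

\subsection{The output obstruction}

We quote the scalar inequality established in the proof of
\cite[Theorem~5.3]{yao}.

\begin{lemma}[Yao]\label{lem:yao}
Let $0<\delta'<\gamma_p$ and $\eps\leq\min\{1/1024,(1-p)/(512p)\}$. If
$a_1,\dots,a_m$ are real, the $B_i$ are independent Bernoulli$(p)$, and
$\PP\{|\sum_ia_iB_i-1/2|\leq2\eps\}\geq1-\delta'$, then
\[
 m\geq\frac{1-p}{2^{19}p\eps^2}\log\frac1{\delta'}.
\]
\end{lemma}

An output edge is useful only if its tail depends on the input. Taking this
into account gains a factor $1/p$.

\begin{theorem}[Output cost]\label{thm:output}
A network of any depth that approximates $f_0(x)=(1+x_1)/2$ within $\eps$ with
probability at least $1-\delta$ has
$E\geq2^{-23}(1-p)\lambda/(p^2\eps^2)$ edges.
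\end{theorem}
\begin{proof}
Expose the masks of all edges not entering the output. By Markov's inequality,
the conditional failure probability exceeds $\delta'=3\delta/2$ with
probability at most $2/3$, and more than $4pE$ edges are retained with
probability at most $1/4$. Fix masks for which neither happens.

Now $F_R(e_1)-F_R(0)=\sum_ia_iB_i$, with one term for each output edge. If
$a_i\neq0$, the tail of that edge is the input $x_1$ or a hidden unit with a
retained incoming edge. Hence at most $4pE+1$ coefficients are nonzero. We have
$\delta'<\gamma_p$ and $\log(1/\delta')\geq\lambda/2$, so Lemma~\ref{lem:yao}
gives
\[
 4pE+1\geq\frac{(1-p)\lambda}{2^{20}p\eps^2}.
\]
The right side is at least $2^{-11}/\eps\geq2$, and the claim follows.
\end{proof}

\subsection{The surviving depth}

\begin{lemma}[Long paths do not survive]\label{lem:paths}
In a network with $E$ edges, with probability at least $3/4$, every retained
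path from an input to the output has at most $C_d(1+p^2E)$ edges.
\end{lemma}
\begin{proof}
Consider such paths of a given length $2j$ or $2j+1$. The starting input and
the unordered set of edges in positions $2,4,\dots,2j$ determine the vertex set
of the path. They determine the path itself, because the graph is acyclic and
has no parallel edges. The expected number of retained paths of these two
lengths is therefore at most
\[
 2d\binom Ejp^{2j}\leq2d\,(ep^2E/j)^j .
\]
The sum over $j\geq j_0=\lceil2ep^2E+\log_2(16d)\rceil$ is at most
$4d\,2^{-j_0}\leq1/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put $S=S_*$, which we may assume finite. Theorem~\ref{thm:output} gives the
third term of \eqref{eq:lower}. It also gives $p^2S\geq2^{-23}$, since
$(1-p)\lambda/\eps^2\geq1$.

For each $f\in\F_{n,d}$, take an admissible network. By a union bound, some
mask is successful, retains at most $4pS$ edges, and satisfies
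Lemma~\ref{lem:paths}. Remove the units that lie on no retained input--output
path, absorbing constant contributions into biases. We obtain a deterministic
$\eps$-approximation of $f$ with at most $K=4pS$ edges and depth at most
$L'=\min\{L,Cp^2S\}$.

Disjoint smooth bumps of width $O(\eps^{1/n})$ give $cM$ points on which
members of $\F_{n,d}$ take every pattern of the values $1/2\pm2\eps$. These
deterministic networks, thresholded at $1/2$, therefore shatter $cM$ points.
The class of all networks with at most $K$ edges and depth at most $L'$ has VC
dimension at most $C_d(K+1)L'\log(K+2)$; see \cite{bhlm}, and
\cite[Lemma~5.5]{yao} for the union over architectures. Thus
\[
 M\leq C\,pS\,\min\{L,p^2S\}\,\log(4pS+2).
\]
If $pS\leq M$, the logarithm is $O(\ell)$, and the two entries of the minimum
give the first two terms of \eqref{eq:lower}. If $pS>M$, they follow from
$S>M/p$ and $S^2\geq2^{-23}M/p^3$.
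\end{proof}

\section{Computation of Basic Functions}\label{sec:basic}

Constants in this section are absolute. All weights and biases are integers.
Hence, on nonnegative integer inputs, every unit holds a nonnegative integer
under \emph{every} mask.

\subsection{Links}

A \emph{link of width $W$} from a set $U$ of units to a set $V$ consists of $W$
new ReLU units, called relays. Each relay receives an edge from every unit of
$U$ and sends an edge to every unit of $V$. The link has size $W(|U|+|V|+1)$.
Unless stated otherwise, its weights are one and its biases are zero.

Suppose that $U=\{u\}$ and $V=\{v\}$, the relays have bias $-c\leq0$, and their
outgoing weights equal $a$. The link then contributes $aX\sigma(z_u-c)$ to the
preactivation of $v$, where the \emph{multiplicity} $X$ has law
$\operatorname{Bin}(W,p^2)$. Given an integer $k\geq1$, called the
\emph{redundancy}, we use two widths:
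\begin{align*}
 \text{thick:}\quad&W=\lceil kp^{-2}\rceil,&&\PP\{X=0\}\leq e^{-k};\\
 \text{thin:}\quad&W=\mu:=\lfloor p^{-2}\rfloor,&&
 \PP\{X=1\}=\mu p^2(1-p^2)^{\mu-1}\geq1/(2e).
\end{align*}
Here we used $(1-t)^{j-1}\geq1/e$ for $0\leq t\leq1/j$.

A \emph{NOR unit} computes $\sigma(1-\sum_jX_j\sigma(z_j-c_j))$ through thick
links. Its value always lies in $[0,1]$. It is one if $z_j\leq c_j$ for all
$j$. If no multiplicity vanishes, it is zero whenever some $z_j\geq c_j+1$.
Thus it can compute the NOR of bits, or compare an integer with a constant.

\subsection{Exact integer programs}

Fix an integer $Z\geq1$. A \emph{program} is an acyclic circuit on bits and
\emph{registers}. A register contains an integer in $[-Z,Z]$ or the erasure
symbol $\bot$. All constants used with registers are integers in $[-Z,Z]$. The
instructions are as follows.
\begin{enumerate}
\item The NOR of $a$ bits, at cost $a+1$.
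\item The bit $[x_1+\dots+x_a\leq c]$, for bits $x_i$ that may be repeated and
an integer $c\geq0$, at cost $a^3$.
\item A constant register, or the bit $[x\neq\bot\text{ and }x\leq c]$ for a
register $x$, at cost one.
\item A \emph{selection} among $J$ options, at cost $J$. Each option has a
control bit, two registers $x,y$ and constants $\alpha,\beta,\gamma$. At most
one control bit is set. The result is $\alpha x+\beta y+\gamma$ for that
option. It is $\bot$ if no bit is set, if an operand of that option is $\bot$,
or if the value overflows $[-Z,Z]$.
\end{enumerate}
A program is \emph{Boolean} if it uses only the first two instructions. Any
Boolean function of $j$ bits has a constant-depth program of cost $O(j2^j)$,
which we call a \emph{lookup}.

In a network, a bit is one unit. A register is an ordered list of $k$ units.
Put $H=100\mu^2Z^4$ and call $[H-Z,H+Z]$ the \emph{window}. The content of the
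register is $z-H$, where $z$ is the first value in the list that lies in the
window, and is $\bot$ if there is none. In particular, even a register written
by a failed module has a well-defined content.

\begin{lemma}[Execution of programs]\label{lem:program}
A program of cost $G$ has a dropout network of size $O(Gk^4p^{-2})$, whose
depth is at most a constant times that of the program, with the following
property. On an event of probability at least $1-CGk^3e^{-ck}$, determined by
its own masks, it executes the program for all input bits and all nonnegative
integer values of the input register units below any bound fixed in advance.
For a Boolean program, the size is $O(Gkp^{-2})$ and the probability is at
least $1-CGe^{-k}$. Computed bits are NOR units.
\end{lemma}

We call the network \emph{sound} when this event occurs.

\begin{proof}
We require all thick links to have nonzero multiplicity. This settles the first
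instruction.

For the second, connect each $x_i$ to a new unit $y$ by a link of width
$W=\lceil48ka^2p^{-2}\rceil$, and put $\bar\mu=Wp^2$. We require
$|X_i-\bar\mu|\leq\bar\mu/(4a)$ for all $i$. By Chernoff's bound this fails
with probability at most $2ae^{-k}$. When it holds,
$|y-\bar\mu\sum_ix_i|\leq\bar\mu/4$, and it suffices to compare $y$ with
$\lfloor\bar\mu(c+1/2)\rfloor$.

A constant register needs only biases. For any register, NOR units with
$O(k^2)$ thick links in constant depth identify its first unit in the window
and compare that unit with $H+c$. This gives the third instruction.

For a selection, create a \emph{gate} unit for every option and every triple
$(i,i',i'')\in\{1,\dots,k\}^3$. Put $H_1=6Z^2$ and $H_2=13\mu Z^3$. The gate has
bias $H+\gamma-\alpha H_1-\beta H_2$ and receives three links:
\begin{itemize}
\item a thin link from unit $i$ of $x$, with relay bias $H_1-H$ and outgoing
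weight $\alpha$;
\item a thin link from unit $i'$ of $y$, with relay bias $H_2-H$ and outgoing
weight $\beta$;
\item a thick link from a bit that is zero exactly when this option is chosen
and $i,i'$ are the first units of $x,y$ in the window.
\end{itemize}
The last link has a negative outgoing weight, large enough to make the gate
zero when that bit is one. This is the only use of the bound on the inputs.
Unit $i''$ of the result receives a thin link from each gate with last index
$i''$.

If no option is chosen or an operand is $\bot$, all gates vanish and the result
is $\bot$. Otherwise exactly one gate for each $i''$ is not inhibited. With
$v=\alpha x+\beta y+\gamma$, unit $i''$ then holds
\[
 X_3(H+v+\Delta_1+\Delta_2),\qquad
 \Delta_1=\alpha(X_1-1)(H_1+x),\quad\Delta_2=\beta(X_2-1)(H_2+y),
\]
where $X_1,X_2,X_3$ are the three thin multiplicities. We have $|v|\leq3Z^2$ and
\[
 |\Delta_1|\in\{0\}\cup[5Z^2,7\mu Z^3],\qquad
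 |\Delta_2|\in\{0\}\cup[12\mu Z^3,14\mu^2Z^4].
\]
Since $|v+\Delta_1+\Delta_2|<H/4$, the unit is outside the window unless
$X_3=1$. If $\Delta_1,\Delta_2$ are not both zero, then
$|v+\Delta_1+\Delta_2|\geq2Z^2>Z$, and it is again outside. So a unit in the
window can only hold $H+v$. Finally, we require that for each option and each
$(i,i')$, some $i''$ has $X_1=X_2=X_3=1$. This fails with probability at most
$Jk^2(1-(2e)^{-3})^k$, and when it holds the result is as specified.

A selection uses $O(Jk^3)$ links, each of size $O(kp^{-2})$. Summing over the
instructions proves the lemma.
\end{proof}

When modules are composed on Boolean inputs, there are finitely many inputs and
masks. The required bounds on register units can therefore be fixed in
topological order.

\subsection{A memory with shared relays}

\begin{lemma}[Storage at cost $1/p$]\label{lem:memory}
Let $Q\geq2$ and $s\geq1$ be integers, let $T\leq Q^s$ be a power of two, and
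let $k\geq\log_2T$. Given integers $w_0,\dots,w_{T-1}\in[-Z,Z]$, there is a
network of depth $O(s)$ and size
\[
 O\bigl(T/p+sQk^7/p^2\bigr)
\]
that reads a binary address $a$ and writes a register. One set of its masks
determines whether it is sound, which has probability at least
$1-CsTk^6e^{-ck}$. A disjoint set determines which addresses are \emph{live},
and each address is live with probability at least $15^{-(s+1)}$. A sound
network returns $w_a$ if $a$ is live and $\bot$ otherwise.
\end{lemma}
\begin{proof}
Arrange the words in $K=\min\{T,2^{\lceil2\log_2k\rceil}\}$ columns and
$T'=T/K$ rows. Put $h=\min\{T',\lfloor1/p\rfloor\}$ and $h_i=\min\{h,Q^i\}$, so
that $h_0=1$ and $h_s=h$. Note that
\begin{equation}\label{eq:share}
 T'/(p^2h)\leq p^{-2}+2T'/p .
\end{equation}

\emph{Selecting a row.} There are at most $2k$ literals, meaning bits of the row
address and their negations. For each, take sets $V_0,\dots,V_s$ with
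$|V_i|=h_i$. Link $V_i$ to $V_{i+1}$, and link $V_s$ to the units of the rows
that the literal excludes. The link leaving $V_i$ has width
$W=\lceil2k/(p^2h_i)\rceil$ and outgoing weights $-1$. All receiving units have
bias one.

Since $ph_i\leq1$, a relay has a retained incoming edge with probability at
least $ph_i/2$. A given receiving unit is therefore reached from $V_i$ except
with probability $(1-p^2h_i/2)^W\leq e^{-k}$. For soundness we require every
receiving unit to be reached in every link. Each step from $V_i$ to $V_{i+1}$
then negates a common bit, and we choose the bit in $V_0$ so that $V_s$ holds
the literal. The addressed row unit equals one and all other row units equal
zero. By \eqref{eq:share} and $k^2T'\leq T+k^2$, the total size is
\[
 O\bigl(k^2(sQp^{-2}+T'/p)\bigr)=O(T/p+sQk^2p^{-2}).
\]

\emph{Collecting a column.} For each column take new sets $V'_s,\dots,V'_0$ of
units with zero bias, where $|V'_i|=h_i$. Link the set of all rows to $V'_s$,
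and $V'_{i+1}$ to $V'_i$. The link entering $V'_i$ has width
$W=\lfloor1/(p^2h_i)\rfloor\geq1$. Edges leaving a row have weight $H+w$, where
$w$ is the word in that row and column. The single unit of $V'_0$ then holds
$X(H+w)$, where $w$ belongs to the addressed row and $X$ counts the retained
paths from that row. Call the address live if $X=1$. Padded with zero units,
$V'_0$ is a register containing $w$ if $X=1$ and $\bot$ otherwise.

Fix a unit feeding the link into $V'_i$, and let $Y$ count its retained two-edge
paths through a given relay. Then
\[
 \PP\{Y=1\}=p^2h_i(1-p)^{h_i-1}\geq p^2h_i/e,\qquad
 \PP\{Y\neq0\}\leq p^2h_i\leq1/W.
\]
The relays are independent, so the unit has exactly one retained path through
the link with probability at least $Wp^2h_i/e^2\geq1/15$. Following this path
through the $s+1$ links gives $\PP\{X=1\}\geq15^{-(s+1)}$.

By \eqref{eq:share}, each column has size $O(T'/p+sQp^{-2})$. A program of cost
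$O(k^3)$ selects the addressed column, and we require it to be sound.
\end{proof}

\section{Approximation of Sobolev Functions}\label{sec:upper}

We first show how to evaluate an arbitrary table, and then reduce Sobolev
approximation to this task.

\begin{theorem}[Arbitrary tables]\label{thm:table}
For $0<\eta<1$ there is $C$ with the following property. Let $N,L\geq C$,
$0<p\leq1$, $0<\zeta\leq1/2$ and $\Phi:\{0,1\}^N\to\{0,1\}$. There is a dropout
network of depth at most $L$ and size at most
\begin{equation}\label{eq:table}
 C\left(\frac{2^N}{pLN}+2^{\eta N}\,\frac{L+\log(1/\zeta)}{p^2}\right),
\end{equation}
ending in a NOR unit, which with probability at least $1-\zeta$ equals $\Phi$ on
all of $\{0,1\}^N$. If the depth is unrestricted and $\zeta\geq2^{-AN}$, size
$C_{A,\eta}(N^32^{N/2}p^{-3/2}+2^{\eta N}p^{-2})$ suffices.
\end{theorem}

For \eqref{eq:table} we may assume $L\leq2^N$. Fix a small $\theta>0$, to be
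chosen in terms of $\eta$. Until the theorem is proved, constants may depend on
$\theta$, and $N$ is large. The notation $\operatorname{poly}(q)$ means
$O(q^c)$ with an \emph{absolute} exponent $c$.

Choose a power of two $\kappa\in(\theta N/2,\theta N]$, put $Q=2^\kappa$, and
take a prime $q\in[Q,2Q]$. Set
\[
 s=\lceil N/\kappa\rceil=O(1),\qquad c_0=15^{-(s+1)},\qquad\Delta=(q-1)! .
\]
Choose powers of two $D\in(c_0q/8,c_0q/4]$ and $b\in(c_1L/2,c_1L]$, where
$c_1\leq1$ is a small constant. Stored words will have $b$ digits in base $q$.
Take $Z$ larger than all constants in the programs below and all absolute values
that they produce from correct data. These form a finite set.

\subsection{Extraction with checked intermediate results}

For an integer $0\leq w<q^b$, a \emph{state} is a pair $(j,I)$, where the level
$j$ is written with $N+1$ bits and $I$ is a register. It is \emph{valid} if
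$j\leq b$ and $I=\lfloor w/q^j\rfloor$. Thus $(b,0)$ is valid. Digit $j$ of $w$
is $\lfloor w/q^j\rfloor\bmod q$.

\begin{lemma}[Extractor]\label{lem:extract}
Fix an integer $\Gamma\geq1$. There is a program of depth $O(1)$ and cost
$\operatorname{poly}(q)$ that reads a register $z$, an index $0\leq j^*<b$ and
up to $q$ states, and returns a state and a digit, with the following property.
Suppose that $b$ copies have the same $z=\Gamma w$ and $j^*$, and each passes
its state to the next. Then the last copy returns digit $j^*$ of $w$, whatever
other states the copies receive.
\end{lemma}
\begin{proof}
Because $I$ is an integer or $\bot$, a state with $j\leq b$ is valid exactly
when
\[
 \Gamma q^jI\leq z<\Gamma q^j(I+1).
\]
To multiply by $q^j$, split $j$ into $O(1)$ digits in base $Q$, and use for each
digit a selection among $Q$ constant multipliers. So validity can be tested in
depth $O(1)$. We reject a state if $\bot$ occurs. By the choice of $Z$, this
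never rejects a valid one.

Among $(b,0)$ and the incoming states, choose a valid state $(j,I)$ of least
level subject to $j>j^*$, breaking ties by position. Test the $q$ states
$(j-1,qI+a)$, $0\leq a<q$. Exactly one is valid, and its $a$ is digit $j-1$.
Return this digit. Return $(j-1,qI+a)$ as the state if $j-1>j^*$, and $(j,I)$
otherwise. By induction, the $i$th copy chooses a level at most
$\max\{b-i+1,j^*+1\}$. The last copy thus chooses $j=j^*+1$.
\end{proof}

We will place extractors on the graphs given by \cite[Theorem~4.1 of the arXiv
version]{abp}. That theorem provides, for each $\xi>0$, acyclic graphs on $v$
vertices with in-degree $O(\log v)$ that retain a path on $\beta v$ vertices
after any $\alpha v$ vertices are deleted, whenever $\alpha+\beta\leq1-\xi$. We
need the following case.

\begin{lemma}[Depth-robust graphs \cite{egs,abp}]\label{lem:robust}
For all large $b$ there is an acyclic graph on $20b$ vertices, with in-degree
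$O(\log b)$, in which every set of $2b$ vertices contains a directed path on $b$
vertices.
\end{lemma}

\subsection{Decoding one line}

Let $\mathbb K$ be $\mathbb F_q$ or $\mathbb Z$. A \emph{decoder} reads symbols
$v_0,\dots,v_{q-1}\in\mathbb K\cup\{\bot\}$ and a point $y\in\{0,\dots,D-1\}$.
If at least $2D$ symbols are not erased, and all of these satisfy $v_t=g(t)$ for
one polynomial $g$ of degree less than $D$, it returns $\Delta g(y)$. Otherwise
it returns $\bot$. For $\mathbb K=\mathbb Z$ the coefficients of $g$ are
rational, and the decoder also returns $\bot$ if an overflow occurs.

\begin{lemma}[Decoder]\label{lem:decode}
A decoder has a program of cost $\operatorname{poly}(q)$. Its depth is $O(1)$
over $\mathbb F_q$ and $O(q)$ over $\mathbb Z$.
\end{lemma}
\begin{proof}
Threshold instructions count the unerased positions and find the set $U$ of the
first $D$ of them. Let $g$ interpolate the symbols on $U$. Lagrange's formula
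and $\prod_{t'\neq t}(t-t')=(-1)^{q-1-t}\,t!\,(q-1-t)!$, with $t'$ ranging over
$\{0,\dots,q-1\}$, give
\[
 \Delta g(u)=\sum_{t\in U}(-1)^{q-1-t}\binom{q-1}{t}v_t
 \prod_{t'\in U\setminus\{t\}}(u-t')\prod_{t'\notin U}(t-t').
\]
Evaluate this for all $0\leq u<q$, compare it with $\Delta v_u$ at the unerased
positions, and select $u=y$.

Over $\mathbb Z$, symbols are registers. Each factor is applied by a selection
between two constants, and the terms are added one at a time. Over
$\mathbb F_q$, symbols are strings of $O(\log q)$ bits, and strings that encode
no field element mean $\bot$. A sum of $O(q)$ such numbers is found in constant
depth by threshold instructions, repeating a bit of weight $2^i$ exactly $2^i$
times. A product reduces to a zero test and a sum of discrete logarithms, which
are lookups.
\end{proof}

\subsection{Assembly of a coded table}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
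Put $\Lambda=N+\log(1/\zeta)$ and $r=\lceil\Lambda/2^N\rceil$. Let $m$ be the
least integer with $q^m\geq q(\min\{\Lambda,2^N\}+b)$, so that $m\leq s+2$. A
\emph{position} is a point $u$ in one of $r$ disjoint copies of
$\{0,\dots,q-1\}^m$. Their number $P=rq^m$ satisfies
\begin{equation}\label{eq:P}
 q\max\{\Lambda,b\}\leq P\leq4q^2(\Lambda+b).
\end{equation}
Split the address, padded with zeros if it is too short, into a block index, a
point $y\in\{0,\dots,D-1\}^m$, a digit index $j^*<b$ and a bit index less than
$\kappa$. There are $T=\max\{1,2^N/(D^mb\kappa)\}$ blocks. Within a block, the
table consists of $\kappa$-bit digits $a_{y,j}<q$. All modules have redundancy
$k=q$.

\emph{Encoding.} The polynomials below have degree less than $D$ in each of $m$
variables, and so are determined by their values on $\{0,\dots,D-1\}^m$. Each
position has its own memory from Lemma~\ref{lem:memory}, with one word for each
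block.

If $b<q$, we extract before decoding. For each block and each $j$, let $G_j$ be
the polynomial over $\mathbb F_q$ with $G_j(y)=a_{y,j}$. Position $u$ stores
$\sum_jG_j(u)q^j$, with residues in $\{0,\dots,q-1\}$. Its memory is followed by
a chain of $b$ extractors with $\Gamma=1$, whose answer is replaced by $\bot$ if
the memory returns $\bot$. Call this module the \emph{reader} at $u$, and put
$G=G_{j^*}$ for the addressed block.

If $b\geq q$, we decode before extracting. For each block let $G$ be the
rational polynomial with $G(y)=\sum_ja_{y,j}q^j$. By Newton's forward difference
formula, it is integer-valued on $\mathbb Z^m$. Position $u$ stores $G(u)$, and
the reader is the memory alone.

In both cases, a sound reader returns $G(u)$ if the addressed block is live in
its memory, and $\bot$ otherwise.

\emph{Decoding.} The readers form stage $0$. For $1\leq i\leq m$, stage $i$ has
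a decoder at each position $u$. It reads $y_i$ and the $q$ symbols of stage
$i-1$ on the line through $u$ in direction $i$. The \emph{correct} symbol at
stage $i$ is
\[
 \Delta^iG(y_1,\dots,y_i,u_{i+1},\dots,u_m).
\]
A symbol is \emph{wrong} if it is neither correct nor erased.

Each position ends with a final module. If $b<q$, this is a lookup that divides
by $\Delta^m$ in $\mathbb F_q$ and returns the addressed bit. If $b\geq q$, it
is an extractor with $\Gamma=\Delta^m$, whose register $z$ is the stage-$m$
symbol at that position, followed by a lookup of the addressed bit. In this
case we divide the positions into groups of $20b$, with fewer than $20b$ left
over. Within each group, states are passed along the graph of
Lemma~\ref{lem:robust}, whose in-degree is $O(N)\leq q$.

\emph{The number of faults.} Fix an address. Call a line in direction $1$
\emph{sparse} if the addressed block is live at fewer than $2D$ of its
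positions. Since $2D\leq c_0q/2$, this has probability at most $e^{-c_0q/8}$.
Each reader, decoder and final module is unsound with probability at most
$e^{-cq}$. Let $\Psi$ be the number of sparse lines plus the number of unsound
modules. It is a sum of at most $(m+3)P$ independent indicators. For any fixed
$\gamma>0$ and large $N$, Chernoff's bound gives
\begin{equation}\label{eq:faults}
 \PP\{\Psi\geq\gamma P/q\}
 \leq\bigl(e(m+3)qe^{-cq}/\gamma\bigr)^{\gamma P/q}\leq e^{-c\gamma P/2}.
\end{equation}

\emph{Propagation of faults.} Let $A_i$ count the wrong symbols at stage $i$,
and let $B_i$ count the symbols that are wrong or erased. Then $A_0\leq\Psi$. If
a sound decoder returns a wrong symbol, its polynomial agrees with the correct
one at fewer than $D$ points. Its line then contains more than $D$ wrong symbols.
The lines in one direction are disjoint and each feeds $q$ decoders, so
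\[
 A_i\leq\Psi+(q/D)A_{i-1}.
\]
A sound decoder is correct unless its line contains a wrong symbol or more than
$q-2D\geq q/2$ erasures. Hence
\[
 B_i\leq\Psi+qA_{i-1}+2B_{i-1}\qquad(i\geq2).
\]
At stage $1$, a sound decoder is correct if its line is not sparse and has only
sound readers. Thus $B_1\leq q\Psi$. Since $m$ and $q/D$ are bounded, we obtain
$B_m\leq Cq\Psi$.

Call a position \emph{good} if its stage-$m$ symbol is correct and its final
module is sound. Choose $\gamma$ so small that $\Psi<\gamma P/q$ leaves at most
$P/10$ positions that are not good. If $b<q$, every good position returns the
addressed bit. If $b\geq q$, Lemma~\ref{lem:extract} shows this for every
position that ends a path of $b$ good positions. In each group, the good
positions that end no such path contain no path on $b$ vertices, so there are
fewer than $2b$ of them. In either case, the number of incorrect bits is at most
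$P/10+P/10+20b\leq P/4$, by \eqref{eq:P}.

\emph{The vote.} Connect each of the $P$ bits to one new unit by a link of width
$W=\lceil p^{-2}\rceil$, and put $\bar\mu=PWp^2\geq P$. Given the earlier masks
with $\Psi<\gamma P/q$, this unit is binomial. Its mean is at least
$3\bar\mu/4$ if the addressed bit is one, and at most $\bar\mu/4$ if it is zero.
Compare it with $\lfloor\bar\mu/2\rfloor$ using NOR units of redundancy $P$. By
Chernoff's bound and \eqref{eq:faults}, the answer is incorrect with
probability at most $Ce^{-c'P}$. Since $P\geq q\Lambda$, the sum over all $2^N$
addresses is at most $\zeta$.

\emph{Size and depth.} In both cases the depth is $O(b)$, which is at most $L$
for small $c_1$. The size is at most $CPT/p+P\operatorname{poly}(q)/p^2$. When
$b<q$, the chains of extractors are included in the second term. Moreover,
\[
 PT\leq P+(q/D)^m\frac{r2^N}{b\kappa}\leq P+C\,\frac{2^N+\Lambda}{LN}.
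\]
Now \eqref{eq:P} gives \eqref{eq:table}, once $\theta$ is so small that
$q^2\operatorname{poly}(q)=O(2^{\eta N})$.

\emph{Unrestricted depth.} For the last assertion no code is needed. Take
redundancy $k=C'N$, and a power of two
$b\asymp\max\{1,\sqrt{p2^N}/N^2\}$. Pack the table into $2^N/b$ words of $b$
bits, and store all of them in each of $C'N$ memories. A program of cost
$O(N^2+bN)$ takes the first answer $z\neq\bot$, performs
$z\leftarrow z-2^j[z\geq2^j]$ for $j=b-1,\dots,0$, and returns the addressed
bit. For large $C'$, with probability at least $1-2^{-AN}$ all modules are sound
and every word is live in some memory. The size is
\[
 O\bigl(N2^N/(pb)+bN^5/p^2+QN^8/p^2\bigr),
\]
which has the claimed order.
\end{proof}

\subsection{From a Sobolev function to tables}

Constants now depend on $n,d,\eta$. By monotonicity of $S_*$ in $\eps$, it
suffices to prove \eqref{eq:upper} for small $\eps$.

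\begin{lemma}[Local records]\label{lem:records}
There are integers $\nu,N$ with $2^{-\nu}\asymp\eps$ and $2^N\asymp M/\ell$ for
which the following holds. Each $f\in\F_{n,d}$ has $O(\ell)$ tables on $N$ bits
and a Boolean program of constant depth and cost $\eps^{-1/2}\ell^{O(1)}$. The
program reads a point $\xi\in2^{-\nu}\mathbb Z^d\cap[0,1)^d$ and the table
entries addressed by the leading $N/d$ bits of its coordinates. It returns a
number $\hat f(\xi)$ of $O(\ell)$ bits such that
\[
 |\hat f(\xi)-f(x)|\leq\eps/4\qquad
 \text{whenever }x\in[0,1]^d,\ \|x-\xi\|_\infty\leq2^{1-\nu}.
\]
\end{lemma}
\begin{proof}
Divide the cube into dyadic cells of side $h$. For a cell with lower corner $a$,
let $P_a$ be the Taylor polynomial of degree $n-1$ at $a$. The remainder
$r_a(y)=h^{-n}(f-P_a)(a+hy)$ lies in $C_1\F_{n,d}$. By the theorem of Kolmogorov
and Tikhomirov \cite{kt}, this set has a uniform $\rho$-net with at most
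$\exp(C_2\rho^{-d/n})$ elements for $0<\rho\leq1$. Put $\rho=\eps h^{-n}/32$ and
choose $h$ so that
\[
 2^{-d-1}\ell<C_2\rho^{-d/n}\leq\ell/2 .
\]
The net has $O(\eps^{-1/2})$ elements, and there are $2^N=h^{-d}\asymp M/\ell$
cells. The record of a cell consists of the coefficients of $P_a$ in powers of
$x-a$, rounded to multiples of $2^{-\nu}$, and the index of a net element
$\tilde r_a$ within $\rho$ of $r_a$. Each of its $O(\ell)$ bits defines one
table.

Truncate $y=(\xi-a)/h$ to a point $y'$ with $O(\log\ell)$ bits such that
$|r_a(y)-r_a(y')|\leq\rho$. Lookups of total cost $\eps^{-1/2}\ell^{O(1)}$
return $h^n\tilde r_a(y')$, rounded to a multiple of $2^{-\nu}$. Add the value at
$\xi$ of the rounded Taylor polynomial. Addition, multiplication and comparison
of binary numbers have threshold circuits of constant depth and polynomial size
\cite{csv}, so this arithmetic costs $\ell^{O(1)}$. The error is at most
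$2\rho h^n+C2^{-\nu}$. This is at most $\eps/4$ when $2^{-\nu}$ is a small
multiple of $\eps$.
\end{proof}

\subsection{Real inputs and the output layer}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Outside the tables, use redundancy $k=\lceil C(\ell+\lambda)\rceil$.

\emph{Reading the input.} Put $\omega=2^{-\nu}/(2d+1)$. For $g=0,\dots,2d$, grid
$g$ consists of the thresholds $\tau=j2^{-\nu}+g\omega$ with $1\leq j<2^\nu$.
Call $x$ \emph{regular} for $g$ if none of its coordinates lies in an interval
$(\tau,\tau+\omega)$ of this grid. All these intervals are disjoint, so every
$x$ is regular for at least $d+1$ grids.

For each coordinate and threshold, take a NOR unit with relays
$\sigma(x_i/\omega-\tau/\omega)$. If its multiplicity is nonzero, it equals
$[x_i\leq\tau]$ at regular points. From these ordered bits, a constant-depth
Boolean program of cost $O(\ell/\eps)$ computes the binary digits of
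\[
 \xi_i=2^{-\nu}\,\#\{\tau\text{ in grid }g:\ \tau<x_i\}.
\]
We have $\|x-\xi\|_\infty\leq2^{1-\nu}$.

Give each grid its own copy of the tables and the program of
Lemma~\ref{lem:records}. Implement the tables by Theorem~\ref{thm:table}, with
$\zeta=\delta/(C\ell)$ and depth $\lfloor L'/2\rfloor$, where
\[
 L'=\min\bigl\{L,\max\{L_0,\lceil\sqrt{pM}\rceil\}\bigr\}.
\]
Let $J\in[8/\eps,16/\eps)$ be a power of two and put $t_j=-1+2j/J$. Each grid
ends with the NOR units $\vartheta_{g,j}=[\hat f(\xi)\geq t_j]$, $1\leq j\leq J$.
Even at irregular points their values lie in $[0,1]$.

\emph{Combining the grids.} For each $j$ and each set of $d+1$ grids, take a NOR
unit of the corresponding $\vartheta_{g,j}$. Let $\vartheta_j$ be a NOR unit of
all these units. If no multiplicity vanishes and $d+1$ of the $\vartheta_{g,j}$
equal the same bit, then $\vartheta_j$ equals that bit exactly.

With probability at least $1-\delta/2$, all tables are correct, all programs are
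sound, and all remaining thick links have nonzero multiplicity. This event does
not depend on $x$. On it, for every $x\in[0,1]^d$,
\begin{equation}\label{eq:thermo}
 \vartheta_j=1\ \text{ if }t_j\leq f(x)-\eps/4,\qquad
 \vartheta_j=0\ \text{ if }t_j>f(x)+\eps/4,
\end{equation}
and $0\leq\vartheta_j\leq1$ for the other $j$.

\emph{The output.} Link each $\vartheta_j$ to the output with width $W$, setting
\[
 F_R(x)=-1+\frac{2}{JWp^2}\sum_{j=1}^JX_j\vartheta_j(x),\qquad
 Y_j=-1+\frac{2}{JWp^2}\sum_{i=1}^jX_i .
\]
Then $\mathbb EY_j=t_j$ for $0\leq j\leq J$. Since $X_j\geq0$,
\eqref{eq:thermo} gives $Y_{j_-}\leq F_R(x)\leq Y_{j_+}$ for indices with
$t_{j_-}\geq f(x)-\eps/2$ and $t_{j_+}\leq f(x)+\eps/4$. The maximal form of
Bernstein's inequality, applied to $JW$ Bernoulli$(p^2)$ variables, yields
\[
 \PP\Bigl\{\max_j|Y_j-t_j|>\frac\eps2\Bigr\}
 \leq2\exp\left(-\frac{JWp^2\eps^2}{64(1-p+\eps)}\right).
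\]
This is at most $\delta/2$ for some $W$ with
$JW=O((1-p+\eps)\lambda/(p^2\eps^2))$. Therefore $\|F_R-f\|_\infty\leq\eps$ with
probability at least $1-\delta$.

\emph{Size and depth.} The depth is $L'/2+O(1)\leq L$ if $L_0$ is large. The
output links have size $O(JW)$. The other parts outside the tables have size
$\eps^{-1}\ell^{O(1)}\lambda p^{-2}$. Both are covered by the third term of
\eqref{eq:upper}. If Theorem~\ref{thm:table} is applied with a sufficiently small
exponent, the $O(\ell)$ tables have total size
\[
 O\left(\frac{M}{pL'\ell}+\eps^{-\eta}\,\frac{L'+\lambda}{p^2}\right).
\]
The choice of $L'$ gives \eqref{eq:upper}. If $L=\infty$ and $\delta\geq\eps$,
use the last assertion of Theorem~\ref{thm:table} instead. The tables then have
size $O(\ell^4p^{-3/2}\sqrt M+\eps^{-\eta}p^{-2})$.
\end{proof}

\section{Discussion}

For $d>2n$, Yao's bounds left room for a cost of order
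$\eps^{-d/n}\log(1/\delta)$. Corollary~\ref{cor:exact} excludes it. At fixed $p$
and depth, the failure probability can be reduced to
$\exp(-\eps^{2-d/n}/\ell)$ without changing the order of the size.

Depth reduces the storage cost in proportion to $L$, until one of the other two
terms takes over. For $p\leq1/2$, the middle term affects the exponents only if
$d>4n$. At unrestricted depth and fixed $\delta$, the power of $1/p$ then changes
from $3/2$ to $2$ near $p=\eps^{d/n-4}$.

Some gaps remain. The middle term is known only up to $\eps^{-\eta}$ in general,
and up to logarithms when $L=\infty$ and $\delta\geq\eps$. For $p>1/\ell$, Yao's
lower bound $\sqrt M/p$ is slightly stronger than our middle term. We do not
determine the order when $1-p$ is as small as $\eps$, or when
$\delta>\gamma_p/2$. Our networks use skip connections, which the model permits
but the constructions of \cite{yao} avoid. They also use very large weights, and
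the constants grow quickly with $n$ and $d$.

\subsection{Conclusion}

Under independent edge deletion, storage, sequential computation and output
averaging contribute the retention factors $p^{-1}$, $p^{-3/2}$ and $p^{-2}$.
These costs add. For depth budgets from a constant up to $1/\eps$, the first and
the last determine the optimal size up to a factor depending only on $n$ and $d$.

\end{document}
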